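# Convex Optimization with Short Gossip Phases: Augmented Lagrangian Algorithms Converge with a Universal Number of Random Block Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method of multipliers when the augmented Lagrangian is minimized by random Gauss–Seidel steps and a timer, rather than an accuracy test, ends each inner phase. We prove that more than four updates per block and phase, on average, are enough. This holds for every linearly constrained convex problem with a saddle point whose objective is block separable up to a smooth term, for every constant penalty, and with the full multiplier step. The iterates converge almost surely, and their averages converge at rate $O(1/t)$. Convergence is geometric on piecewise linear-quadratic problems. With smooth, strongly convex costs and a tuned penalty, the broadcast gossip algorithm of Jakovetić, Xavier and Moura attains the accelerated square-root rate without momentum. The key step is a deterministic bound on how far a sequence of block minimizations can move the constraint residual. Examples show that the theorem fails for very short phases, for cyclic order, and for unsynchronized timers.

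**Keywords:** Distributed optimization, method of multipliers, multi-block ADMM, random coordinate descent, gossip

## I. Introduction

Consider a network whose nodes must agree on one decision, while each node keeps its own convex cost $\varphi_i$ and its own closed convex constraint set $\mathcal X_i$. The network's problem is

$$
\text{minimize } \sum_{i=1}^N\varphi_i(x)\quad\text{subject to } x\in\mathcal X_i,\quad i=1,\dots,N. \tag{1}
$$

Jakovetić, Xavier and Moura [1] give each node a copy of $x$ and apply the method of multipliers to the agreement constraints. Nodes wake at random and minimize the augmented Lagrangian (AL) over their own variables. After a preset time, all nodes update their multipliers. Reference [1] proves that a gossip phase of infinite length minimizes the AL. For phases of finite length, it offers simulations.

The finite case is a different problem. A phase of fixed length may barely reduce the error in an ill-conditioned subproblem. The algorithm then resembles a multi-block alternating direction method of multipliers (ADMM), and such methods can diverge [8].

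This paper shows that the subproblems need not be solved to any accuracy. **If each block is updated more than four times per phase on average, the algorithm converges** (Theorem 2). The number four does not depend on the costs, the constraints, the graph, the number of blocks or the penalty. The result holds for arbitrary linear coupling constraints. In particular, $n$-block ADMM converges on general convex problems when it samples $4n+1$ blocks, independently and uniformly, between full multiplier steps.

The theorem applies to the broadcast algorithm **AL–BG** of [1] with any constant penalty. For smooth, strongly convex costs, a tuned penalty gives accuracy $\epsilon$ after $O(\sqrt{\kappa\chi}\log(1/\epsilon))$ broadcasts per node (Theorem 3). Here $\kappa$ and $\chi$ are the condition numbers of the costs and of the graph Laplacian.

The algorithm **AL–G** of [1], designed for failing links, needs a correction. Its multiplier update can fail for every phase length. We repair it without adding any communication.

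**Comparison with existing work.** We compare results by how the inner loop is stopped, by the size of the multiplier step, and by the class of problems covered.

**Inexact AL methods.** The standard analyses require summable errors [3], relative error tests [4], [6], or inner iteration counts computed from the rate of the inner solver [5]. Constant counts are known under strong convexity. Reference [2] treats random gossip with twice differentiable costs and bounded Hessians, and [7] treats quadratic programs. In both, the count depends on the conditioning. These are the closest earlier results. We know of no published universal count for general convex problems.

**Multi-block ADMM.** Randomly permuted ADMM converges in expectation on nonsingular linear systems [9]; see [10] for quadratic programs. Reference [9] reports numerical divergence when $n$ blocks are sampled independently per multiplier step. For general convex problems, [11] obtains an $O(1/t)$ rate by following each block update with a multiplier step reduced by the factor $1/n$. Reference [12] uses diminishing steps and an error bound.

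**Other distributed methods.** Randomized operator splitting gives asynchronous [13] and loss-tolerant [14] algorithms. The order $\sqrt{\kappa\chi}\log(1/\epsilon)$ is optimal for synchronous black-box decentralized methods, and [15] attains it with momentum. Our results concern the plain method of multipliers.

**Paper organization.** Section II gives the model and Section III the algorithm. Section IV proves convergence. Section V treats fixed update counts, other multiplier steps and increasing penalties. Section VI contains the counterexamples, and Section VII concludes. The Appendix proves the accelerated rate.

## II. Problem model

**Optimization model.** We consider, in finite dimensions,

$$
\text{minimize } F(x):=h(x)+\sum_{i=1}^n f_i(x_i)\quad\text{subject to } r(x):=\sum_{i=1}^nA_ix_i-b=0. \tag{2}
$$

Write $A=[A_1,\dots,A_n]$, $f(x)=\sum_if_i(x_i)$ and $\|w\|_P^2=w^\top Pw$.

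*Assumption 1.*

1. Each $f_i$ is proper, closed and convex.
2. The function $h$ is convex and differentiable. There are matrices $H_i\succeq0$ such that $h(x+w)\le h(x)+\langle\nabla h(x),w\rangle+\frac12\|w_i\|_{H_i}^2$ whenever $w$ is supported on block $i$.
3. The set $Z^\star$ of saddle points is nonempty. These are the pairs $z^\star=(x^\star,\lambda^\star)$ with $r(x^\star)=0$ and $-\nabla h(x^\star)-A^\top\lambda^\star\in\partial f(x^\star)$.

Let $F^\star$ be the optimal value. For a given saddle point, define the convex function

$$
g(x)=F(x)-F^\star+\langle\lambda^\star,r(x)\rangle\ge0 .
$$

**Time slotting.** Time is divided into slots of length $T$, indexed by $t=0,1,\dots$. Block $i$ has a Poisson clock of rate $\nu_i>0$, and the clocks are independent. Put

$$
\nu=\min_i\nu_i,\qquad \tau=\nu T .
$$

Thus $\tau$ is the mean number of updates of the slowest block in one slot.

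**Network model.** For problem (1) we use the model of [1]. The graph is connected and undirected, and node $i$ has degree $d_i$. When links can fail, a transmission from $i$ to $j$ succeeds with probability $\pi_{ij}>0$, independently of the past. We take $f_i$ to be $\varphi_i$ plus the indicator function of $\mathcal X_i$, and $h=0$. The coercivity and relative interior conditions of [1] then give a saddle point for both reformulations used below.

## III. The algorithm with finite gossip phases

### A. Dualization and block updates

Fix $\rho>0$. For $z=(x,\lambda)$, define the AL by

$$
L(z)=f(x)+\psi(z),\qquad \psi(z)=h(x)+\langle\lambda,r(x)\rangle+\tfrac\rho2\|r(x)\|^2 .
$$

Choose positive definite matrices $M_i\succeq H_i+\rho A_i^\top A_i$, and let $M=\operatorname{diag}(M_i)$. The candidate value of block $i$ is

$$
\hat x_i(z)=\arg\min_u\Big\{f_i(u)+\langle\nabla_{x_i}\psi(z),u-x_i\rangle+\tfrac12\|u-x_i\|_{M_i}^2\Big\}. \tag{3}
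$$

If $h=0$ and the $A_i$ have full column rank, we may take $M_i=\rho A_i^\top A_i$. Then (3) minimizes $L$ over block $i$, and we speak of *exact minimization*. Other choices of $M_i$ give proximal or linearized steps.

**Algorithm 1.** Start from a deterministic $z(0)=(x(0),\lambda(0))$ with $F(x(0))<\infty$. In slot $t$:

1. Start from $x=x(t)$ and keep $\lambda=\lambda(t)$ fixed.
2. Whenever clock $i$ ticks, replace $x_i$ by $\hat x_i(x,\lambda)$.
3. At the end of the slot, set $x(t+1)=x$ and $\lambda(t+1)=\lambda(t)+\rho\,r(x(t+1))$.

### B. Distributed implementation

**Reliable links.** The blocks are the copies $x_i$, with one constraint $x_i=x_j$ per edge and $M_i=\rho d_iI$. Each node broadcasts its initial value and each updated value. It stores only its own component of $A^\top\lambda$. Algorithm 1 is then **AL–BG**.

**Failing links.** In **AL–G**, node $i$ also owns a block $y_{ij}$ for each neighbor $j$. The constraints are $x_i=y_{ij}$, with multiplier $\mu_{ij}$, and $y_{ij}=y_{ji}$ for $i<j$, with multiplier $\lambda_{\{i,j\}}$. All multipliers start at zero. Updates of $x_i$, and transmissions on each arc, occur at rate 1. Block $y_{ij}$ is updated when a packet from $j$ arrives, so its rate is $\pi_{ji}$.

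At the end of a slot, node $i$ may not know the current $y_{ji}$. It therefore cannot update $\lambda_{\{i,j\}}$ exactly. We use running sums, a device known from average consensus [18]. Node $i$ keeps a counter $S_{ij}$, initially zero, and adds $y_{ij}$ to it at the end of every slot. The exact multiplier is then $\lambda_{\{i,j\}}=\rho(S_{ij}-S_{ji})$, and exact minimization over $y_{ij}$ reads

$$
y_{ij}\leftarrow\tfrac12\big(x_i+\mu_{ij}/\rho-S_{ij}+[\,y_{ji}+S_{ji}\,]\big). \tag{4}
$$

So node $j$ transmits $y_{ji}+S_{ji}$ in place of $y_{ji}$. The multiplier $\lambda_{\{i,j\}}$ is needed only in (4), and all other updates are local. This implements Algorithm 1 exactly, with one vector per packet and no acknowledgments. The counters grow linearly with $t$, and $\tau=T\min\pi_{ij}$.

## IV. Convergence analysis

**Statement of the results.** Define

$$
G(z)=L(z)-F^\star,\qquad \|z\|_\circ^2=\sum_i\frac{\|x_i\|_{M_i}^2}{2\nu_i}+\frac{T\|\lambda\|^2}{2\rho},\qquad W(z)=\|z-z^\star\|_\circ^2+\frac{G(z)}\nu ,
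$$

and let $W_0=W(z(0))$. The function $G$ does not depend on the choice of $z^\star$.

**Theorem 2.** *Let Assumption 1 hold and let $\tau>4$. Then Algorithm 1 has the following properties, for every $\rho>0$.*

1. *Almost surely (a.s.), $z(t)$ converges to a point of $Z^\star$ and $F(x(t))\to F^\star$.*
2. *For every $z^\star\in Z^\star$, we have $\mathrm E\|z(t)-z^\star\|_\circ^2\le\frac43W_0$. The averages $\bar x(t)=\frac1t\sum_{k=1}^tx(k)$ satisfy*
$$
\mathrm E\|r(\bar x(t))\|^2\le\frac{11W_0}{\rho Tt^2},\qquad
\mathrm E|F(\bar x(t))-F^\star|\le\frac1t\left(\frac{W_0}T+\|\lambda^\star\|\sqrt{\frac{11W_0}{\rho T}}\right).
$$
3. *Suppose $h$ is quadratic and the $f_i$ are piecewise linear-quadratic. Then a.s. $\operatorname{dist}(z(t),Z^\star)=O(e^{-ct})$ for some random $c>0$.*

Part 3 covers linear programs, convex quadratic programs and the Lasso.

For the next result, let $\beta=\max_i\|A_i\|^2$ and let $\sigma$ be the smallest positive eigenvalue of $A^\top A$.

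**Theorem 3.** *In the setting of Theorem 2, use exact minimization, rates $\nu_i=1$, and $\lambda(0)\in\operatorname{range}A$. Let each $f_i$ be $\alpha$-strongly convex with $\ell$-Lipschitz gradient, and choose $\lambda^\star\in\operatorname{range}A$. Set*

$$
\rho=\sqrt{\frac{\alpha\ell}{\beta\sigma}},\qquad Q=\sqrt{\frac{\ell\beta}{\alpha\sigma}} .
$$

*Then, for a constant $c>0$ that depends only on $T$,*

$$
\mathrm E\|z(t)-z^\star\|_\circ^2\le4W_0\Big(1+\frac c{1+Q}\Big)^{-t}.
$$

For **AL–BG**, $\sigma$ is the smallest positive Laplacian eigenvalue, and $\beta=\max_id_i$ is at most the largest one. Hence $Q\le\sqrt{\kappa\chi}$, where $\kappa=\ell/\alpha$.

**Auxiliary lemmas.** Throughout, $F(x)<\infty$. We have

$$
G(z)=g(x)+\langle\lambda-\lambda^\star,r(x)\rangle+\tfrac\rho2\|r(x)\|^2\ge-\frac{\|\lambda-\lambda^\star\|^2}{2\rho}. \tag{5}
$$

Consequently $W(z)\ge\frac34\|z-z^\star\|_\circ^2$ when $\tau>4$. At a given $z$, put

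$$
m_i(w)=f_i(x_i+w)-f_i(x_i)+\langle\nabla_{x_i}\psi(z),w\rangle,\qquad
\Delta_i(z)=-\min_w\big\{m_i(w)+\tfrac12\|w\|_{M_i}^2\big\}.
$$

Let $\Delta=\sum_i\Delta_i$ and $\Phi=\sum_i\nu_i\Delta_i$. The first lemma collects standard coordinate descent estimates; compare [16].

**Lemma 4.** *Replacing $x_i$ by $\hat x_i$ lowers $L$ by at least $\Delta_i$, and $\Delta_i\ge\frac12\|\hat x_i-x_i\|_{M_i}^2$. Moreover,*

$$
G(z)+\tfrac\rho2\|r(x)\|^2+\tfrac12\|\hat x-x^\star\|_M^2\le\Delta(z)+\tfrac12\|x-x^\star\|_M^2. \tag{6}
$$

*Proof.* By the choice of $M_i$, adding $w$ to block $i$ changes $L$ by at most $m_i(w)+\frac12\|w\|_{M_i}^2$. This proves the first claim. Strong convexity gives

$$
m_i(w)+\tfrac12\|w\|_{M_i}^2\ge-\Delta_i+\tfrac12\|x_i+w-\hat x_i\|_{M_i}^2, \tag{7}
$$

and $w=0$ yields the second claim. Convexity of $h$ gives, for every full vector $w$,

$$
L(x+w,\lambda)-L(x,\lambda)\ge\sum_im_i(w_i)+\tfrac\rho2\|Aw\|^2. \tag{8}
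$$

Take $w=x^\star-x$ in (8) and apply (7) to each block. This gives (6). ∎

The next lemma is the central step. All terms on its right side are evaluated at the *starting* point.

**Lemma 5 (Displacement of the residual).** *Fix $\lambda$. Let $x'$ result from $x$ by updating the blocks $i_1,\dots,i_K$ in this order, with repetitions allowed. Then*

$$
\frac\rho2\|r(x')-r(x)\|^2\le\sum_{k=1}^K\Delta_{i_k}(x,\lambda). \tag{9}
$$

*Proof.* Let $\delta_k$ be the $k$-th increment, and put $w=x'-x$ and $V=\frac12\sum_k\|\delta_k\|_{M_{i_k}}^2$. Lemma 4 gives $L(x',\lambda)-L(x,\lambda)\le-V$. Take $m_i$ and $\Delta_i$ at $(x,\lambda)$. By (8),

$$
\tfrac\rho2\|Aw\|^2\le-\sum_im_i(w_i)-V. \tag{10}
$$

A block that is never updated has $m_i(w_i)=m_i(0)=0$. Suppose block $i$ is updated $K_i\ge1$ times. Using in turn the convexity of $m_i$, the definition of $\Delta_i$, and the Cauchy–Schwarz inequality,

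$$
-m_i(w_i)\le-K_i\,m_i(w_i/K_i)\le K_i\Delta_i+\frac{\|w_i\|_{M_i}^2}{2K_i}\le K_i\Delta_i+\frac12\sum_{k:\,i_k=i}\|\delta_k\|_{M_i}^2 .
$$

Sum over $i$ and substitute into (10). The two occurrences of $V$ cancel. ∎

For $F=0$ and exact minimization, (9) reduces to $\|v-P_K\cdots P_1v\|^2\le\sum_k\|v-P_kv\|^2$ for orthogonal projections $P_k$. That special case underlies Sen's noncommutative union bound [17].

Now consider one slot that starts at $z=(x,\lambda)$ and ends at $z^+=(x^+,\lambda^+)$. Expectations are conditional on $z$. Let $x[s]$ be the primal state at time $s\in[0,T]$ within the slot. Write $r[s]$, $\Phi[s]$, $G[s]$ and $\hat x[s]$ for the values at $(x[s],\lambda)$. Define

$$
J(z)=\int_0^T\mathrm E\Big(s\,\Phi[s]+\frac\rho2\|r[s]\|^2\Big)ds .
$$

**Lemma 6 (The final residual).** $\ J(z)\ge\frac{\rho T}4\,\mathrm E\|r(x^+)\|^2$.

*Proof.* The number of ticks of clock $i$ in $(s,T]$ is independent of $x[s]$ and has mean $\nu_i(T-s)$. Lemma 5, started at $x[s]$, therefore gives

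$$
\tfrac\rho2\,\mathrm E\|r[T]-r[s]\|^2\le(T-s)\,\mathrm E\,\Phi[s].
$$

For $0<s<T$ we have $\|u+v\|^2\le\frac Ts\|u\|^2+\frac T{T-s}\|v\|^2$. With $u=r[s]$ and $v=r[T]-r[s]$, this yields

$$
\frac{\rho s}{2T}\,\mathrm E\|r[T]\|^2\le\frac\rho2\,\mathrm E\|r[s]\|^2+s\,\mathrm E\,\Phi[s].
$$

Integrate over $s$. ∎

We now telescope primal and dual distances, as in [11]. Lemma 6 pays for the increase of the AL caused by the full multiplier step.

**Lemma 7 (Decrease over one slot).** *For every $z^\star\in Z^\star$,*

$$
\mathrm EW(z^+)+T\,\mathrm Eg(x^+)+\Big(1-\frac4\tau\Big)J(z)\le W(z). \tag{11}
$$

*Proof.* Within the slot, $G[s]$ is nonincreasing, and it is bounded below by (5). By Lemma 4, the $\Delta_i$ and the jump sizes are bounded. Every quantity below is thus dominated by a polynomial in the number of ticks, and Dynkin's formula applies.

Let $D[s]=\sum_i\|x_i[s]-x_i^\star\|_{M_i}^2/(2\nu_i)$. Lemma 4 and the inequality $\Delta\le\Phi/\nu$ give

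$$
\frac d{ds}\mathrm EG[s]\le-\mathrm E\,\Phi[s],\qquad
\frac d{ds}\mathrm ED[s]\le\mathrm E\Big(\frac{\Phi[s]}\nu-G[s]-\frac\rho2\|r[s]\|^2\Big).
$$

The first inequality implies

$$
\int_0^T\mathrm EG[s]\,ds\ge T\,\mathrm EG[T]+\int_0^Ts\,\mathrm E\,\Phi[s]\,ds .
$$

Add $1/\nu$ times the first inequality to the second, and integrate. We obtain

$$
\mathrm E\big(D[T]+G[T]/\nu\big)+T\,\mathrm EG[T]+J(z)\le D[0]+G[0]/\nu. \tag{12}
$$

Since $\lambda^+=\lambda+\rho r(x^+)$, equation (5) gives

$$
G[T]=g(x^+)+\frac{\|\lambda^+-\lambda^\star\|^2-\|\lambda-\lambda^\star\|^2}{2\rho},\qquad G(z^+)=G[T]+\rho\|r(x^+)\|^2 .
$$

Substituting these identities into (12),

$$
\mathrm EW(z^+)+T\,\mathrm Eg(x^+)+J(z)-\frac\rho\nu\,\mathrm E\|r(x^+)\|^2\le W(z). \tag{13}
$$

By Lemma 6, the subtracted term is at most $4J(z)/\tau$. ∎

**Proof of Theorem 2–1.** We follow the stochastic Fejér argument of [19]. Put $\Gamma(z)=\Delta(z)+\|r(x)\|^2$. With probability $e^{-T\sum_i\nu_i}$, no clock ticks during a slot. Hence $J\ge c_1\Gamma$ for a constant $c_1>0$.

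By (11), $W(z(t))$ is a nonnegative supermartingale and $\sum_t\mathrm E\,\Gamma(z(t))<\infty$. So, a.s., $W(z(t))$ converges, $z(t)$ is bounded, and $\Gamma(z(t))\to0$.

The map $\Theta(z)=(x-\hat x(z),\,r(x))$ is continuous, and its zero set is $Z^\star$. Lemma 4 gives $\|\Theta\|^2\le c_2\Gamma$. Therefore every cluster point of $z(t)$ lies in $Z^\star$.

The identity in (5) gives $\liminf G(z(t))\ge0$, and (6) gives $\limsup G(z(t))\le0$. Thus $G(z(t))\to0$. It follows that $F(x(t))\to F^\star$ and that $\|z(t)-z^\star\|_\circ$ converges.

Almost surely, this convergence holds for all $z^\star$ in a countable dense subset of $Z^\star$, and hence for all $z^\star\in Z^\star$. When $z^\star$ is a cluster point, the limit is zero. ∎

**Proof of Theorem 2–2.** Summing (11) gives $\mathrm EW(z(t))\le W_0$, which proves the first bound. By convexity of $g$, it also gives $\mathrm Eg(\bar x(t))\le W_0/(Tt)$.

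The first bound implies $\mathrm E\|\lambda(t)-\lambda^\star\|^2\le8\rho W_0/(3T)$ for all $t\ge0$. Since $r(\bar x(t))=(\lambda(t)-\lambda(0))/(\rho t)$, we obtain $\mathrm E\|r(\bar x(t))\|^2\le32W_0/(3\rho Tt^2)$. Finally, $|F-F^\star|\le g+\|\lambda^\star\|\,\|r\|$. ∎

**Proof of Theorem 2–3.** The proximal map of a convex piecewise linear-quadratic function is piecewise affine [20, Prop. 12.30]. Hence $\Theta$ is piecewise affine. For such a map, Robinson's theorem [21] gives $c_3,\eta>0$ with $\operatorname{dist}(z,Z^\star)\le c_3\|\Theta(z)\|$ whenever $\|\Theta(z)\|\le\eta$. On any ball, the same bound holds everywhere after enlarging $c_3$.

Measure distances in $\|\cdot\|_\circ$, and let

$$
\Psi(z)=\min_{z^\star\in Z^\star}W(z)=\operatorname{dist}(z,Z^\star)^2+G(z)/\nu .
$$

The error bound and (6) give $\Psi\le C_R\Gamma$ on the ball $\|z\|_\circ\le R$. Apply (11) with the saddle point nearest to $z$. On that ball, we get $\mathrm E\Psi(z^+)\le e^{-2c_R}\Psi(z)$ for some $c_R>0$.

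Let $I_t$ indicate that $z(0),\dots,z(t)$ all lie in the ball. Then $\mathrm E[\Psi(z(t))I_t]\le e^{-2c_Rt}\Psi(z(0))$, so $\sum_te^{c_Rt}\Psi(z(t))I_t<\infty$ a.s. Almost every trajectory stays in a ball of some integer radius. Since $\Psi\ge\frac34\operatorname{dist}(\cdot,Z^\star)^2$, the claim follows. ∎

## V. Variants

### A. A fixed number of updates: multi-block ADMM

Suppose each slot consists of $K$ independent draws, each selecting block $i$ with probability $\nu_i$.

**Corollary 8.** *With $T=K$, Theorem 2 holds for this algorithm. For uniform sampling, its condition is $K>4n$.*

*Proof.* Replace derivatives by differences, and set

$$
J=\sum_{k=0}^{K-1}\mathrm E\Big((k+1)\Phi[k]+\frac\rho2\|r[k]\|^2\Big).
$$

Then (12) and (13) follow as before. The proof of Lemma 6, with weights $\frac{K+1}{k+1}$ and $\frac{K+1}{K-k}$, bounds the $k$-th summand below by $\frac{\rho(k+1)}{2(K+1)}\mathrm E\|r[K]\|^2$. These bounds sum to $\frac{\rho K}4\mathrm E\|r[K]\|^2$, which proves (11). The summand $k=0$ gives $J\ge c_1\Gamma$. The rest of the proof is unchanged. ∎

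### B. Other multiplier steps

Let $\lambda^+=\lambda+\theta\rho\,r(x^+)$, and divide the dual term of $\|\cdot\|_\circ^2$ by $\theta$. Then (13) holds with $\rho/\nu$ replaced by $\rho(\theta/\nu-(1-\theta)T/2)$, and $W\ge(1-\theta/\tau)\|z-z^\star\|_\circ^2$.

By Lemma 6, the conclusions of Theorem 2 and Corollary 8 therefore hold, with other constants, for any $\tau>0$ and

$$
0<\theta<\frac{3\tau}{2\tau+4}.
$$

For example, the independently sampled ADMM of [9] has $\tau=1$. It converges once $\theta<1/2$.

### C. Increasing penalties

Use exact minimization with a deterministic, nondecreasing penalty $\rho_t$ in slot $t$. Put $\Sigma_t=\sum_{k<t}1/\rho_k$ and $\tilde x(t)=\Sigma_t^{-1}\sum_{k<t}x(k+1)/\rho_k$.

**Theorem 9.** *Let $\tau\ge5$. Then $\mathrm E|F(\tilde x(t))-F^\star|+\mathrm E\|r(\tilde x(t))\|\to0$ for all problems and starting points if and only if $\sum_t1/\rho_t=\infty$.*

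*Proof.* With $y=(\lambda-\lambda^\star)/\rho$,

$$
\frac W\rho=\sum_i\frac{\|A_i(x_i-x_i^\star)\|^2}{2\nu_i}+\frac{g(x)}{\nu\rho}+\frac{\|r\|^2}{2\nu}+\Big[\frac{\langle y,r\rangle}\nu+\frac T2\|y\|^2\Big].
$$

Increasing $\rho$ moves $y$ along the segment toward $0$. The bracket is convex in $y$, vanishes at $0$, and is at least $-\|r\|^2/(2\nu^2T)$. So $W/\rho$ increases by at most $\|r\|^2/(2\nu^2T)$.

Let $U_t$ be $W(z(t))/\rho$ evaluated at $\rho=\rho_t$. Lemmas 6 and 7 give

$$
\mathrm EU_{t+1}+\frac T{\rho_t}\mathrm Eg(x(t+1))+\Big(1-\frac4\tau-\frac2{\tau^2}\Big)\frac T4\,\mathrm E\|r(x(t+1))\|^2\le\mathrm EU_t .
$$

The last coefficient is positive. Summing and using convexity, both $\mathrm Eg(\tilde x(t))$ and $\mathrm E\|r(\tilde x(t))\|^2$ are $O(1/\Sigma_t)$. This proves sufficiency.

For necessity, run **AL–BG** with scalar costs $|x|$ and unit rates. The optimality condition of (3) is

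$$
\rho_td_i(\hat x_i-x_i)=-\xi_i-[A^\top(\lambda+\rho_tr)]_i,\qquad|\xi_i|\le1 .
$$

The last terms sum to zero over $i$. Hence $\mathrm E\sum_id_ix_i$ changes by at most $NT/\rho_t$ in slot $t$. If $\sum_t1/\rho_t<\infty$ and $\sum_id_ix_i(0)$ is large, both $\mathrm EF(x(t))$ and $\mathrm EF(\tilde x(t))$ stay away from $F^\star=0$. ∎

The schedules $t^{1.3}+1$ and $1.15^t+3$ simulated in [1] both have summable reciprocals. This may explain the error plateau reported there.

## VI. Examples

These examples show the limits of Theorem 2. All use exact minimization and $\rho=1$, and all Poisson clocks have unit rate. Write $\omega=e^{2\pi\mathrm i/3}$.

### A. Short slots

Take one scalar block and the constraint $x=0$.

First let $f=0$ and $q=e^{-T}$. A slot maps $(\lambda,x)$ to $(\lambda+x,x)$ with probability $q$, and to $(0,-\lambda)$ otherwise. The moments $(\mathrm E\lambda^2,\mathrm E\lambda x,\mathrm Ex^2)$ evolve by the nonnegative irreducible matrix

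$$
\begin{pmatrix}q&2q&q\\0&q&q\\1-q&0&q\end{pmatrix}.
$$

Its monic characteristic polynomial equals $(1-q)(1-3q)$ at $1$. So for $T<\ln3$ its Perron root exceeds $1$, and the moments grow exponentially from $(\lambda,x)=(1,0)$. The constant $4$ in Theorem 2 therefore cannot be lowered below $\ln3$.

Next let $f(x)=x^2/4$, so that an update sets $x=-2\lambda/3$. From one slot containing a tick to the next, $\lambda$ is multiplied by $1-2k/3$. The gaps $k$ are independent, with $\mathrm P(k>j)=e^{-jT}$. For $T\le1/5$,

$$
\mathrm E\ln|1-2k/3|\ge\big(\mathrm P(k\ge6)-\mathrm P(k\le2)\big)\ln3=(e^{-5T}+e^{-2T}-1)\ln3>0 .
$$

By the strong law of large numbers, the multipliers are a.s. unbounded if $\lambda(0)\ne0$.

### B. Cyclic order

*For every $S\ge1$, there is a three-block problem on which $S$ cyclic sweeps per slot diverge.* The case $S=1$ is due to [8].

Let $F=0$ and $b=0$, and identify $\mathbb R^4$ with $\mathbb C^2$. For $j=1,2,3$, let $v_j=(\sqrt{1-\varepsilon},\sqrt\varepsilon\,\omega^j)$. Let the columns of $A_j$ be a real basis of $(\mathbb Cv_j)^\perp$. Updating block $j$ applies $P_j=v_jv_j^*$ to $\lambda+Ax$. Hence

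$$
\lambda(t+1)=(P_3P_2P_1)^S\big(2\lambda(t)-\lambda(t-1)\big).
$$

Since $A$ is onto, every solution of this recursion is realized by some starting point.

The sequence $\zeta^tv_3$ is a solution if $\zeta^2=q(2\zeta-1)$, where $q=(1-\varepsilon+\varepsilon\bar\omega)^{3S}$. The roots are $1\pm\sqrt{3S\varepsilon(\bar\omega-1)}+O(\varepsilon)$. As $\bar\omega-1$ is not real, one root has modulus above $1$ for small $\varepsilon>0$.

### C. Unsynchronized timers

*For every $T>0$, there is a problem on which multiplier timers with common period $T$ and different phases make $\mathrm E\|\lambda\|$ unbounded.*

Take three scalar blocks, $F=0$, $b=0$ and $A=H^{1/2}$, where $H=\varepsilon I+(1-\varepsilon)\mathbf 1\mathbf 1^\top$. At time $kT/3$, update only the multiplier of row $k \bmod 3$.

Put $p=\lambda+Ax$. The columns $a_i$ of $A$ are unit vectors, and a tick of clock $i$ maps $p$ to $(I-a_ia_i^\top)p$. So $\frac d{ds}\mathrm Ep=-H\,\mathrm Ep$ between multiplier updates. Updating row $e$ adds $p_e-\lambda_e$ to both $\lambda_e$ and $p_e$.

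We seek a complex solution of these mean dynamics whose $k$-th increment is $\zeta^k$ for all $k\in\mathbb Z$, with $|\zeta|>1$. Let $u=e^{-T\varepsilon/3}$ and $u_0=e^{-T(3-2\varepsilon)/3}$. With indices modulo 3, the $(k,k-j)$ entry of $e^{-jTH/3}$ is $\frac13(u_0^j+(u\omega)^j+(u\bar\omega)^j)$. Summing the effects of all past increments on $p_e-\lambda_e$ shows that such a solution exists if

$$
\frac{3\zeta^3}{\zeta^3-1}=\frac{u_0}{\zeta-u_0}+\frac{u\omega}{\zeta-u\omega}+\frac{u\bar\omega}{\zeta-u\bar\omega}.
$$

Write $\zeta=\omega(1+y)$ and $u=1-\eta^2$. The left side is $1/y+2+O(y)$. The equation becomes

$$
\frac1y-\frac{u}{y+\eta^2}=B(y,\eta),
$$

where $B$ is analytic near the origin and

$$
B(0,0)=\frac{e^{-T}}{\omega-e^{-T}}+\frac{\bar\omega}{\omega-\bar\omega}-2,\qquad
\operatorname{Im}B(0,0)=\frac{\sqrt3}2\Big(\frac13-\frac1{1+2\cosh T}\Big)>0 .
$$

With $y=\eta w$, the equation reads $1+\eta w=B(\eta w,\eta)\,w(w+\eta)$. At $\eta=0$ it has a simple root with $\operatorname{Re}w>0$. The implicit function theorem gives a solution with $|\zeta|>1$ for small $\eta>0$. The real or the imaginary part of the resulting trajectory is unbounded. It is realized by a starting point because $A$ is invertible.

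### D. AL–G without running sums

In [1, Sec. III-B], the two ends of a link update separate copies of its multiplier from locally available values. We take node $i$'s value $y^L_{ji}$ of $y_{ji}$ to be the last one it received.

Consider two nodes with costs $x^2/2$, so that the solution is $0$. The primal updates are

$$
x_i\leftarrow\tfrac12(y_{ij}-\mu_{ij}),\quad
y_{12}\leftarrow\tfrac12(y_{21}+x_1+\mu_{12}-\lambda_{12}),\quad
y_{21}\leftarrow\tfrac12(y_{12}+x_2+\mu_{21}+\lambda_{21}).
$$

At the end of a slot, $\lambda_{12}$, $\lambda_{21}$ and $\mu_{ij}$ increase by $y_{12}-y_{21}^L$, $\;y_{12}^L-y_{21}$ and $x_i-y_{ij}$, respectively. Call a state *initial* if its multipliers vanish and $y^L=y$.

*For every $T>0$ and almost every initial state, $x_1(t)$ fails to converge to $0$ with positive probability.*

Let $\mathcal V$ be the set of states from which $x_1(t)\to0$ a.s. It is a linear subspace. It is invariant under a slot with any prescribed finite sequence of updates, since each such sequence has positive probability.

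Suppose $\mathcal V$ contains all initial states, and write $e[\cdot]$ for coordinate vectors. An empty slot started at $e[x_1]$ adds $e[\mu_{12}]$, so $e[\mu_{12}]\in\mathcal V$. Now start at $2e[x_1]$, run a slot containing only a delivery from node 2 to node 1, and then run an empty slot. The second slot adds $e[\lambda_{12}]+e[\mu_{12}]$, so $e[\lambda_{12}]\in\mathcal V$. In the same way, $e[\mu_{21}]$ and $e[\lambda_{21}]$ lie in $\mathcal V$.

Hence $\mathcal V$ contains the state with all $x$, $y$ and $y^L$ equal to $1$, with $\mu_{12}=\mu_{21}=\lambda_{12}=-1$, and with $\lambda_{21}=1$. Every update leaves this state fixed, which is a contradiction. So the initial states in $\mathcal V$ form a proper subspace.

## VII. Conclusion

With random block updates, the method of multipliers converges on general convex problems under an inner budget that is independent of the data. This establishes convergence of **AL–BG** with finite gossip phases, and of **AL–G** once it transmits running sums. Neither the random order nor the common multiplier timer can simply be dropped. We have not determined the best constant in Theorem 2, which lies between $\ln3$ and $4$.

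## Appendix

**Proof of Theorem 3.** We add a primal-dual cross term to $W$, as is done for primal-dual gradient flows in [22]. The constants $K_1,K_2$ below depend only on $T$. Put $\mathcal D=\mathrm Eg(x^+)+J(z)$. By (11),

$$
\mathrm EW(z^+)+(1-4/T)\,\mathcal D\le W(z). \tag{14}
$$

Since $\nabla f(x^\star)=-A^\top\lambda^\star$, the function $g$ is the Bregman divergence of $f$ from $x^\star$. It is block separable, and

$$
\alpha\|x-x^\star\|^2\le2g(x),\qquad\|\nabla f(x)-\nabla f(x^\star)\|^2\le2\ell g(x).
$$

Separability and unit rates give $\frac d{ds}\mathrm Eg(x[s])=\mathrm Eg(\hat x[s])-\mathrm Eg(x[s])$. Solving this equation and using $g\ge0$,

$$
\int_0^T\mathrm Eg(\hat x[s])\,ds\le e^T\,\mathrm Eg(x^+).
$$

The multipliers stay in $\operatorname{range}A$. Let $\tilde\lambda=\lambda-\lambda^\star$ and $v=A^\dagger\tilde\lambda$, where $A^\dagger$ is the pseudoinverse. Then $Av=\tilde\lambda$ and $\|v\|^2\le\|\tilde\lambda\|^2/\sigma$. At each time in the slot, the optimality condition of (3) is

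$$
A^\top\tilde\lambda=-\big(\nabla f(\hat x)-\nabla f(x^\star)\big)-\rho A^\top r-M(\hat x-x).
$$

Take the inner product with $v$, and apply Young's inequality to the first two terms on the right. Since $Q=\ell/(\rho\sigma)$,

$$
\frac{\|\tilde\lambda\|^2}{2\rho}\le2Q\,g(\hat x)+\rho\|r\|^2-\frac1\rho\langle v,M(\hat x-x)\rangle. \tag{15}
$$

Define $C(z)=\rho^{-1}\langle A^\dagger(\lambda-\lambda^\star),M(x-x^\star)\rangle$. Using $\|A^\dagger A\|\le1$, $\|M\|\le\rho\beta$ and $Q=\rho\beta/\alpha$,

$$
\begin{aligned}
-\rho^{-1}\langle v,M(x^+-x)\rangle&=C(z)-C(z^+)+\langle A^\dagger A(x^+-x^\star),M(x^+-x^\star)\rangle\\
&\le C(z)-C(z^+)+2Q\,g(x^+).
\end{aligned}
$$

Take expectations in (15) and integrate, using $\int_0^T\mathrm E(\hat x[s]-x[s])\,ds=\mathrm Ex^+-x$. This gives

$$
\frac{T\|\tilde\lambda\|^2}{2\rho}\le2Q(e^T+1)\,\mathrm Eg(x^+)+2J(z)+C(z)-\mathrm EC(z^+). \tag{16}
$$

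By (5), $W(z^+)$ is at most a constant depending on $T$ times

$$
\rho\beta\|x^+-x^\star\|^2+g(x^+)+\rho\|r(x^+)\|^2+\|\tilde\lambda\|^2/\rho .
$$

Strong convexity, Lemma 6 and (16) therefore give

$$
\mathrm EW(z^+)\le K_1\big[K_2(1+Q)\,\mathcal D+C(z)-\mathrm EC(z^+)\big]. \tag{17}
$$

Also, by (5) and $T>4$,

$$
|C(z)|\le\sqrt{\beta/\sigma}\,\|x-x^\star\|_M\frac{\|\tilde\lambda\|}{\sqrt\rho}\le Q\,W(z).
$$

Set $\varepsilon=\min\{1/2,(1-4/T)/K_2\}$ and $U=W+\varepsilon C/(1+Q)$. Then $W/2\le U\le3W/2$. Multiply (17) by $\varepsilon/(K_1(1+Q))$ and add (14). The result is

$$
\Big(1+\frac{2\varepsilon}{3K_1(1+Q)}\Big)\mathrm EU(z^+)\le U(z).
$$

Iterate this inequality, and use $U\ge\frac38\|z-z^\star\|_\circ^2$ and $U(z(0))\le\frac32W_0$. ∎
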